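\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nil}{\varnothing}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Price of Unknown Workloads in Realisation-Level Privacy Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A realisation-level privacy filter reads the released outputs, but not the database, to decide when to stop. On a known sequence of requests, it can run far longer than a mechanism-level filter. We ask whether one filter can secure this gain on every fixed sequence while remaining private against adaptive analysts, and show that it cannot. Fix $\epsilon\le1$ and let $\delta$ be small. Suppose an $(\epsilon,\delta)$-private filter must complete, with constant probability, every sequence that a tailored $(\epsilon/\kappa,\delta^2)$-private filter can complete. The best $\kappa$ that can be guaranteed is of order $\log(1/\delta)/\log\log(1/\delta)$ for arbitrary mechanisms, and $\sqrt{\log(1/\delta)}$ for Gaussian mechanisms. Both orders are attained without reading any output. For Gaussian queries on a single record, we give a family of sequences on which no one filter can guarantee more than $1+o(1)$ times the releases of the R\'enyi filter, although each sequence separately allows a gain of order $\log(1/\delta)$. In this single-record Gaussian setting, we also design a filter whose $\kappa$ is nearly optimal as a function of the number of possible records.
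\end{abstract}

\section{Introduction}

A privacy filter allows a data handler to answer requests without knowing which ones will follow \cite{rogers}. For mechanism-level accounting, this flexibility is often free. The composition bounds of R\'enyi differential privacy (RDP) and Gaussian differential privacy remain valid when the mechanisms are chosen during the interaction \cite{FZ,ST,KTH}.

Realisation-level filters also use the outputs. Pan \cite{Pan} gave such a filter for pure local privacy. Taylor, Vippathalla and Coon \cite{TVC} gave one for $(\epsilon,\delta)$-differential privacy (DP), and found that it typically outlasts the RDP filter on a repeated Gaussian query with two databases. Their parameters are tuned to this known sequence. They leave open how to tune the filter in general, how it fares when requests are hard to predict, and how to combine it with R\'enyi accounting. In later work \cite{TVC2}, they prove that the advantage over mechanism-level filters can be arbitrarily large. They also prove an impossibility result for deterministic filters that retain only the accumulated loss from the past.

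These results leave room for a better filter that extracts, from whichever sequence of requests arrives, most of the gain available on that sequence. In this work, we rule this out, even for randomised filters that use the entire transcript. We construct families of non-adaptive workloads, each of which admits a large realisation-level gain. An adaptive analyst can imitate a random member of the family perfectly, while concealing the privacy loss of a chosen record. A filter that is safe against this analyst must stop early on the non-adaptive workloads too.

We determine the resulting loss in $\epsilon$ up to constant factors, both for arbitrary and for Gaussian mechanisms, when the tailored filter is held to $\delta^2$. In the worst case, reading the outputs gains only a constant factor in this measure. The lower bounds use databases with at most one record, drawn from a large set. For Gaussian queries on smaller sets, we obtain a better guarantee from a filter that combines realised losses with R\'enyi-type accounting.

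Other costs of adaptivity are known. The filter based on exact composition can fail under adaptive choices \cite{Regehr,Tran}. That effect concerns mechanism-level accounting for a single pair of databases, and is absent for Gaussian mechanisms. Ours applies to every filter, relies on having many neighbouring pairs, and is present for Gaussian mechanisms. The separations between offline, online and adaptive queries in \cite{BSU} concern the accuracy of freely designed mechanisms. Here the mechanisms are given, and only the stopping rule is chosen.

\section{Privacy Filtering for Unknown Workloads}

\subsection{Systems and Filters}

A \emph{system} consists of a finite set of databases, a symmetric neighbouring relation $\sim$, a horizon $N$, and sets of allowable requests. A request $r_t$ specifies the distribution $P_x(\cdot\mid r_t)$ of the output $Y_t$ under each database $x$. Given the request, the output is drawn independently of the past. The analyst may choose requests randomly and adaptively.

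A \emph{filter} knows the system. It decides from $r^t$, $y^{t-1}$ and its own coins whether to release $Y_t$ or halt. As in \cite{TVC,TVC2}, the decision has no other access to $x$. Let $T\le N$ be the number of releases. The filter is $(\epsilon,\delta)$-DP if
\[
P_x\big((R^T,Y^T)\in A\big)\le e^\epsilon P_{x'}\big((R^T,Y^T)\in A\big)+\delta
\]
for all analysts, all $x\sim x'$ and all measurable $A$. We write
\[
L_t(x,x')=\log\frac{P_x(Y_t\mid R_t)}{P_{x'}(Y_t\mid R_t)},\qquad L^{(t)}=\sum_{s\le t}L_s .
\]
The log-likelihood ratio of the stopped transcript is $L^{(T)}$. Hence a filter is $(\epsilon,\delta)$-DP if $P_x(L^{(T)}>\epsilon)\le\delta$ for all analysts and all $x\sim x'$ \cite{TVC}.

A system is \emph{single-record} if its databases are the empty database $\nil$ and the records $v\in\mathcal V$, with neighbours $\nil\sim v$. This models the participation of one client. A system is \emph{Gaussian} if each request specifies a vector-valued function $q_t$ and $Y_t=q_t(x)+\sigma g_t$, with $g_t$ standard normal. In the single-record case we take $q_t(\nil)=0$. For vectors $z_t$ chosen before $g_t$ is drawn, and $\rho,y>0$, Ville's inequality gives
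\begin{equation}\label{eq:ville}
P\Big(\exists t:\sum_{s\le t}|z_s|^2\le\rho^2,\ \sum_{s\le t}\ip{z_s}{g_s}>\rho y\Big)\le e^{-y^2/2}.
\end{equation}

\subsection{Competitive Filters}

A \emph{workload} is a fixed sequence of $N$ requests.

\begin{definition}\label{def:price}
A workload is \emph{$(a,\eta)$-feasible} if some $(a,\eta)$-DP filter has $P_x(T=N)\ge1/2$ on it for every $x$. An $(\epsilon,\delta)$-DP filter is \emph{$\kappa$-competitive} if it has $P_x(T=N)\ge1/4$, for every $x$, on every $(\epsilon/\kappa,\delta^2)$-feasible workload. The \emph{price} of a class of systems is the infimum of the $\kappa$ for which every system in the class has a $\kappa$-competitive filter.
\end{definition}

A filter tailored to one workload may halt at any unexpected request. Every analyst then sees a post-processing of the transcript for that workload. To prove feasibility, it therefore suffices to check privacy on the workload itself. Note that both $\delta^2$ and $1/4$ in the definition favour the competitive filter.

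Throughout, $\Lambda=\log(1/\delta)$, and $c,C$ denote positive absolute constants that may change between occurrences.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1]$, and let $\delta>0$ be sufficiently small in terms of $\epsilon$.
\begin{enumerate}
\item[(i)] The price of all systems is $\Theta(\Lambda/\log\Lambda)$.
\item[(ii)] The price of Gaussian systems is $\Theta(\sqrt\Lambda)$.
\item[(iii)] For $u\ge20$, the price of single-record Gaussian systems with $|\mathcal V|\le\delta^{-u}$ lies between
\[
c\sqrt{\min\{u/\log u,\Lambda\}}\quad\text{and}\quad C\sqrt{\min\{u,\Lambda\}}.
\]
\end{enumerate}
All lower bounds hold for single-record systems. The upper bounds in (i) and (ii) are attained by a filter that reads no outputs.
\end{theorem}

The lower bounds are proved in Secs.~\ref{sec:hard} and~\ref{sec:gauss}, and the upper bounds in Secs.~\ref{sec:filter} and~\ref{sec:guarantee}.

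\section{A Hard Family of Workloads}\label{sec:hard}

Let $P$ be uniform on $\mathbb Z_m$, and let $Q$ have density $f$ with respect to $P$. After splitting outcomes, every pair $Q\ll P$ on a finite alphabet with rational $P$ has this form. The \emph{base system} has two databases, whose outputs are i.i.d.\ from $P$ and from $Q$ respectively. For independent uniform $Z_s$, put
\begin{align*}
\Delta_t^+&=\E\Big(\prod_{s\le t}f(Z_s)-e^\epsilon\Big)_+,\\
\Delta_t^-&=\E\Big(1-e^\epsilon\prod_{s\le t}f(Z_s)\Big)_+.
\end{align*}
Both are non-decreasing in $t$, by Jensen's inequality. A stopping time $T$ drawn in advance, independently of the outputs, is $(\epsilon,\delta)$-DP in the base system exactly when $\E\Delta_T^\pm\le\delta$.

We define a single-record \emph{lifted system}. A record is a matrix $v\in\mathbb Z_m^{N\times d}$ with rows $v_1,\dots,v_N$. The request in round $t$ is a list of rows $(p_1,\dots,p_{t-1})$. Call $v$ \emph{active} in that round if $v_s$ and $p_s$ differ in at most one position for each $s<t$. The output is $(J_t,U_t)$, where $J_t$ is uniform on $\{1,\dots,d\}$. If the database holds an active record $v$, then $U_t$ is $v_{t,J_t}$ plus independent noise drawn from $Q$. Otherwise $U_t$ is uniform and independent of $J_t$. For $m=2$, this is randomised response on a publicly sampled attribute.

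Each \emph{profile} $p\in\mathbb Z_m^{N\times d}$ defines a workload $w(p)$, whose requests are the prefixes of $p$. Given a base filter $F$, let $F_p$ be the filter for $w(p)$ that runs $F$ on the inputs $U_t-p_{t,J_t}$. Under $\nil$, its stopping time has the same law as that of $F$ under $P$.

\begin{theorem}\label{thm:lift}
The lifted system has the following properties.
\begin{enumerate}
\item[(a)] If $F$ is $(a,\eta)$-DP, then $F_p$ is $(a,\eta+N/d)$-DP for every profile $p$.
\item[(b)] Run any $(\epsilon,\delta)$-DP filter on the database $\nil$ and the workload $w(p)$, with $p$ uniformly random. Then its stopping time satisfies $\E\Delta_T^\pm\le\delta$.
\end{enumerate}
\end{theorem}

Thus, for large $d$, each workload separately enjoys the whole realisation-level gain of the base system. On a random workload, any one filter is matched exactly by a stopping time drawn in advance.

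\begin{proof}
(a) Fix $v$, and let $\tau$ be the last round of $w(p)$ in which $v$ is active. Condition on $J=(J_1,\dots,J_N)$, which has the same law under $v$ and $\nil$. Except with probability $N/d$, we have $v_{s,J_s}=p_{s,J_s}$ for all $s<\tau$. Fix such a $J$, and put $Z_t=U_t-v_{t,J_t}$.

The likelihood ratio of $v$ against $\nil$ is $\prod_{t\le T\wedge\tau}f(Z_t)$. The time $T\wedge\tau$ depends only on the coins of $F$ and its first $\tau-1$ inputs, which are $Z_1,\dots,Z_{\tau-1}$. Under $\nil$, this ratio therefore has the law that the ratio of the base transcript, cut at round $\tau$, has under $P$. This law determines the privacy parameters in both directions. The cut transcript is $(a,\eta)$-DP by post-processing. Averaging over $J$ adds at most $N/d$ to $\eta$.

(b) For each record $v$, consider the following analyst. After seeing $(J_t,U_t)$, it forms $p_t$ from $v_t$ by replacing entry $J_t$ with a fresh uniform symbol. Then $v$ is always active. Privacy for the pair $\nil\sim v$ against this analyst gives
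\begin{equation}\label{eq:hockey}
\begin{aligned}
\E_\nil\Big(\prod_{t\le T}f(Z_t)-e^\epsilon\Big)_+&\le\delta,\\
\E_\nil\Big(1-e^\epsilon\prod_{t\le T}f(Z_t)\Big)_+&\le\delta,
\end{aligned}
\end{equation}
where again $Z_t=U_t-v_{t,J_t}$.

Now draw $v$ uniformly. Under $\nil$ the outputs do not depend on the requests, so we may generate all of $(J,U)$ and $p$ regardless of halting. Given $(J,U)$, the entries of $p$ and the replaced entries $v_{t,J_t}$ are independent and uniform. This has two consequences. First, $(p,J,U)$ has the law produced by a uniformly random fixed workload, and hence so does $T$. Second, the $Z_t$ are i.i.d.\ uniform and independent of $(p,J,U)$ and the filter's coins, and hence of $T$. Averaging \eqref{eq:hockey} over $v$ gives $\E\Delta_T^\pm\le\delta$.
\end{proof}

The analyst's device, changing an input after learning what was sampled, is in the spirit of adaptive attacks on sketching and sampling \cite{HW,BY}.

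We apply Theorem~\ref{thm:lift} to a mechanism whose loss is rarely non-zero, with the rule that stops at the first non-zero loss. This base example is adapted from \cite[Thm.~3.3]{TVC2}. For $a>0$, take $m=8N$ and
\[
f(0)=e^{-a},\quad f(1)=2-e^{-a},\quad f=1\text{ elsewhere}.
\]
Let $F$ halt after its first input in $\{0,1\}$. It is $(a,0)$-DP, since $2-e^{-a}\le e^a$. Under any database, given the past and $J_t$, each value of $U_t$ has probability at most $2/m$. So $F_p$ halts early with probability at most $4N/m=1/2$. With $d=\lceil N/\eta\rceil$, every $w(p)$ is therefore $(a,\eta)$-feasible, for any prescribed $\eta>0$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
Take $N=\lfloor\Lambda/(2\log\Lambda)\rfloor$, $a=2\epsilon/N$ and $\eta=\delta^2$. For small $\delta$ we have $m\le\Lambda$. The event $Z_1=\dots=Z_N=0$ gives
\[
\Delta_N^-\ge m^{-N}(1-e^{-\epsilon})\ge\sqrt\delta\,(1-e^{-\epsilon}).
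\]
By Theorem~\ref{thm:lift}(b), every $(\epsilon,\delta)$-DP filter has $P_\nil(T=N)\le\sqrt\delta/(1-e^{-\epsilon})<1/4$ on some $w(p)$. No filter is $(N/2)$-competitive.
\end{proof}

At equal $\epsilon$, the loss in the number of releases is polynomial in $1/\delta$.

\begin{corollary}
Let $\epsilon\in(0,1]$, $\delta,\eta>0$ and $N\ge2$. There is a single-record system with a family of $(\epsilon,\eta)$-feasible workloads of length $N$ such that the following holds. For every $(\epsilon,\delta)$-DP filter and every $2\le t\le N$, some workload in the family has
\[
P_\nil(T\ge t)\le700\,\delta N^2/(\epsilon t^2).
\]
This is below $1/4$ once $t\ge60N\sqrt{\delta/\epsilon}$.
\end{corollary}

\begin{proof}
Take $a=\epsilon$. The event that $Z_1,\dots,Z_t$ contain exactly two $0$s and no $1$ gives
\[
\Delta_t^-\ge\binom t2\frac{(1-2/m)^t}{m^2}(1-e^{-\epsilon})\ge\frac{3\epsilon t^2}{2048N^2}.
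\]
Apply Theorem~\ref{thm:lift}(b) and the monotonicity of $\Delta_t^-$.
\end{proof}

\section{Utility under Gaussian Noise}\label{sec:gauss}

We next obtain the same effect with additive Gaussian noise. The filter of \cite{TVC} looks one step ahead, so we allow our filters more foresight. A filter has \emph{notice $k$} if the analyst must submit the requests up to round $t+k$ before the filter decides on $Y_t$.

For $m\ge2$, let $\Omega_m\subset\mathbb R^2$ be the $m$th roots of unity. Records $v$ and profiles $p$ lie in $\Omega_m^N$. Given $D>0$, the $t$th request of $w(p)$ is $(p_1,\dots,p_{t-k-1})$, and it specifies
\begin{equation}\label{eq:query}
q_t(v)=v_t\,\one\Big\{\sum_{s\le t-k-1}|v_s-p_s|^2\le D\Big\}.
\end{equation}
A tailored filter can track the profile in place of the record.

\begin{proposition}\label{prop:easy}
If $N\le\sigma^2$ and $0<\eta<1$, then every $w(p)$ is $(a,\eta)$-feasible, without notice, for
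\[
a=\frac C\sigma\Big(\sqrt N+\sqrt{(D+k+1)\log(4/\eta)}\Big).
\]
\end{proposition}

A filter that serves all profiles must instead pay the full Gaussian tail.

\begin{proposition}\label{prop:hard}
Let $1\le n\le N$, $b>0$, $\beta=b/\sqrt n\le1/2$ and $\mu=\sqrt n/\sigma$. Suppose
\[
D\ge500\Big(b^2+\frac{b\sqrt n}m\Big),\qquad\epsilon\le\mu\big((1-4\beta^2)b-5\big).
\]
If an $(\epsilon,\delta)$-DP filter with notice $k$ has $P_\nil(T\ge n)\ge1/4$ on every $w(p)$, then
\begin{equation}\label{eq:tail}
\delta\ge\frac{1-e^{-\mu}}{16}\exp\Big(-\big(\tfrac12+\beta^2\big)b^2-4b\Big).
\end{equation}
\end{proposition}

The proofs are in Appendices~\ref{app:easy} and~\ref{app:hard}. We always take $D$ equal to its lower bound. For $m=2$, the second coordinate of each output is pure noise, which the analyst in Appendix~\ref{app:hard} can generate itself. Both propositions then hold for scalar queries with values in $\{-1,0,1\}$.

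The RDP filter answers $t$ such queries whenever $t/(2\sigma^2)+\sqrt{2t\Lambda}/\sigma\le\epsilon$ \cite[App.~B]{TVC}. This allows $(1-o(1))\epsilon^2\sigma^2/(2\Lambda)$ releases. On our family, even the leading constant cannot be improved.

\begin{theorem}\label{thm:count}
Fix $\epsilon\in(0,1]$ and $\gamma>0$. Let $\delta\to0$, with $\sigma/\Lambda\to\infty$ and $k=o(\sigma^2/\Lambda)$. For all sufficiently small $\delta$, there is a single-record Gaussian system of $\{-1,0,1\}$-valued queries, with a family of workloads of length $N=\lfloor c\epsilon^2\sigma^2\rfloor$, such that:
\begin{enumerate}
\item[(a)] every workload in the family is $(\epsilon,\delta^2)$-feasible;
\item[(b)] every $(\epsilon,\delta)$-DP filter with notice $k$ has, on some workload in the family,
\[
P_\nil\Big(T\ge(1+\gamma)\frac{\epsilon^2\sigma^2}{2\Lambda}\Big)<\frac14.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
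Take $m=2$, $n=\lceil(1+\gamma)\epsilon^2\sigma^2/(2\Lambda)\rceil$ and $b^2=2\Lambda/(1+\gamma/2)$. Then $\beta\to0$, $\mu$ is of order $\Lambda^{-1/2}$, and $\mu b$ tends to a limit larger than $\epsilon$. So Proposition~\ref{prop:hard} eventually applies. The right side of \eqref{eq:tail} is $\exp(-(1+o(1))\Lambda/(1+\gamma/2))$, which eventually exceeds $\delta$. This proves (b).

Since $D=O(\sigma)$, we have $(D+k+1)\Lambda=o(\sigma^2)$. Proposition~\ref{prop:easy} with $\eta=\delta^2$ gives $a\le C\sqrt c\,\epsilon+o(1)$. This proves (a) for small enough $c$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(ii) and (iii)]
For an integer $2\le m\le\sqrt\Lambda$, take $k=0$, $b=\sqrt\Lambda$ and $n=N=\lceil4m^2\Lambda\rceil$. Choose $\sigma$ so that $\mu=2\epsilon/\sqrt\Lambda$. Then $\beta\le1/4$, and the condition on $\epsilon$ in Proposition~\ref{prop:hard} holds for $\Lambda\ge400$. The right side of \eqref{eq:tail} is at least $\exp(-9\Lambda/16-o(\Lambda))>\delta$, uniformly in $m$. So every $(\epsilon,\delta)$-DP filter has $P_\nil(T=N)<1/4$ on some $w(p)$.

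Here $D\le C\Lambda$. By Proposition~\ref{prop:easy}, every $w(p)$ is $(a,\delta^2)$-feasible with
\[
a\le C\mu\big(1+\Lambda/\sqrt N\big)\le C\epsilon/m.
\]
The price is therefore at least $cm$. For (ii), take $m=\lfloor\sqrt\Lambda\rfloor$. For (iii), note that $\log|\mathcal V|\le5m^2\Lambda\log m$, and take the largest $m\le\sqrt\Lambda$ with $5m^2\log m\le u$.
\end{proof}

\section{A Competitive Privacy Filter}\label{sec:filter}

We first find conditions that every feasible workload must satisfy, and then let the filter enforce them. For a request $r_t$ and a pair $x\sim x'$, define
\[
h_t=1-\E_x\big[e^{-L_t/2}\mid r_t\big],\qquad j_t=P_x\big(|L_t|>4a\mid r_t\big).
\]
Here $h_t$ is the squared Hellinger distance between the two output distributions. Neither quantity depends on an output.

\begin{lemma}\label{lem:nec}
Let $0<a\le1/4$ and $\delta\le a^2/100$. Suppose a filter $F$ witnesses that a workload is $(a,\delta^2)$-feasible. Then, for all $x\sim x'$, its stopping time satisfies
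\begin{equation}\label{eq:exit}
P_x\Big(\max_{t\le T}|L^{(t)}|>2a\Big)\le\delta/100,
\end{equation}
and for all $t\le N$,
\begin{equation}\label{eq:test}
\sum_{s\le t}h_s\le4a^2,\qquad\sum_{s\le t}j_s\le\delta/4.
\end{equation}
\end{lemma}

\begin{proof}
Let $T'$ be the minimum of $T$ and the first time at which $|L^{(t)}|>2a$. The transcript cut at $T'$ is $(a,\delta^2)$-DP. Let $B_\pm=\{\pm L^{(T')}>2a\}$ and $B=B_+\cup B_-$. Since $P_{x'}(B_+)\le e^{-2a}P_x(B_+)$, privacy gives
\[
P_{x'}(B_+)\le P_x(B_+)\le\frac{\delta^2}{1-e^{-a}}\le\frac{2\delta^2}a.
\]
The same holds for $B_-$ with $x,x'$ exchanged. So $B$ has probability at most $4\delta^2/a\le\delta/100$ under both databases. This proves \eqref{eq:exit}, and shows that $P_x(T'\ge t)\ge1/3$ for all $t\le N$.

The workload is fixed, so $Y_t$ is independent of the past and of $\{T'\ge t\}$. The events $\{T'\ge t,\ |L_t|>4a\}$ are disjoint subsets of $B$. Hence $\sum_tj_t\le3\delta/100$.

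Let $H$ be the squared Hellinger distance between the laws of the cut transcript. Telescoping gives
\begin{align*}
H&=1-\E_xe^{-L^{(T')}/2}\\
&=\sum_th_t\,\E_x\Big[\one\{T'\ge t\}e^{-L^{(t-1)}/2}\Big]\ge\frac{e^{-a}}3\sum_th_t.
\end{align*}
If these laws have densities $\psi,\psi'$, then $H=\frac12\int(\sqrt\psi-\sqrt{\psi'})^2$. The integrand is at most $a^2(\psi+\psi')$ outside $B$, and at most $\psi+\psi'$ on $B$. So $H\le a^2+\delta/100$, and $\sum_th_t\le4a^2$ follows.
\end{proof}

The \emph{basic filter} halts before any release that would violate \eqref{eq:test} for some $x\sim x'$. It keeps an additive budget for each pair, as in individual R\'enyi accounting \cite{FZ,KTH}, and a separate budget for rare large losses, as in \cite{WRRW}. By Lemma~\ref{lem:nec}, it completes every $(a,\delta^2)$-feasible workload with probability one.

For single-record Gaussian systems, we add a realisation-level test. Write $\Phi_t(x)=(q_1(x),\dots,q_t(x))/\sigma$, so that
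\begin{equation}\label{eq:loss}
L^{(t)}(v,\nil)=\ip{\Phi_t(v)}{Y^t/\sigma}-|\Phi_t(v)|^2/2.
\end{equation}
Algorithm~\ref{alg} tests this loss only on a growing net $\mathcal S$ of records. Every other record is protected by its closeness to the net.

\begin{algorithm}[t]
\caption{Filter for single-record Gaussian systems}\label{alg}
\DontPrintSemicolon
Input: $a$, $\delta$, a radius $\rho$, and an ordering of $\mathcal V$\;
Initialise $\mathcal S$ to the empty set\;
\For{$t=1,\dots,N$}{
Receive $r_t$\;
\lIf{\eqref{eq:test} fails for some $x\sim x'$}{halt}
Release $Y_t$\;
\While{some $v$ has $|\Phi_t(v)-\Phi_t(v')|>\rho$ for all $v'\in\mathcal S$}{add the first such $v$ to $\mathcal S$}
\lIf{$|L^{(t)}(v',\nil)|>2a$ for some $v'\in\mathcal S$}{halt}
}
\end{algorithm}

We use two standard facts about $W=\max_{i\le M}\ip{z_i}{g}$, for fixed vectors $z_i$ and standard normal $g$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}W\le\max_i|z_i|^2$ \cite[Thm.~3.20]{BLM}. If the $z_i$ are $\rho$-separated, Sudakov's inequality gives $\E W\ge c_0\rho\sqrt{\log M}$ for an absolute $c_0>0$ \cite[Thm.~7.4.1]{Ver}. We set $\rho=27a/(c_0\sqrt\Lambda)$.

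\section{Privacy and Utility Guarantees}\label{sec:guarantee}

In each proof below, $a\ge c\epsilon/\Lambda$, so the condition $\delta\le a^2/100$ holds for small $\delta$. For (i) and (ii), it remains only to show that the basic filter is $(\epsilon,\delta)$-DP.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
Take $a=\epsilon\log\Lambda/(56\Lambda)$ and $\lambda=\log\Lambda/(8a)\ge1$. We use a Bennett-type bound. With $z=e^{-L_t/2}$,
\begin{multline*}
\one\{L_t\le4a\}e^{\lambda L_t}\le1+2\lambda(1-z)\\
+\lambda(2\lambda+1)e^{4a(\lambda+1)}(1-z)^2.
\end{multline*}
For $z\ge e^{-2a}$, this is Taylor's theorem for $z^{-2\lambda}$. For smaller $z$, the left side is zero and the right side is positive. Given the past and $r_t$, we have $\E_x(1-z)=h_t$ and $\E_x(1-z)^2\le2h_t$. As $e^{4a\lambda}=\sqrt\Lambda$, the conditional mean of the left side is at most $1+19\lambda^2\sqrt\Lambda\,h_t$. Thus, against any analyst,
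\[
\prod_{s\le t\wedge T}\one\{L_s\le4a\}\exp\big(\lambda L_s-19\lambda^2\sqrt\Lambda\,h_s\big)
\]
is a supermartingale. By \eqref{eq:test},
\[
19\lambda^2\sqrt\Lambda\sum_{s\le T}h_s\le\tfrac{19}{16}\sqrt\Lambda\log^2\Lambda\le5\Lambda.
\]
The probability that some released output has $L_s>4a$ is at most $\E_x\sum_{s\le T}j_s\le\delta/4$. Since $\lambda\epsilon=7\Lambda$, Markov's inequality gives $P_x(L^{(T)}>\epsilon)\le\delta/4+e^{-2\Lambda}\le\delta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(ii)]
In a Gaussian system, $h_t=1-\exp(-|q_t(x)-q_t(x')|^2/(8\sigma^2))$. Since $-\log(1-h)\le2h$ for $h\le1/2$, condition \eqref{eq:test} implies
\begin{equation}\label{eq:norm}
|\Phi_T(x)-\Phi_T(x')|\le8a.
\end{equation}
By \eqref{eq:ville}, $L^{(T)}\le32a^2+8a\sqrt{2\Lambda}$ except with $P_x$-probability $\delta$. This is at most $\epsilon$ for $a=\epsilon/(20\sqrt\Lambda)$.
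\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(iii)]
By (ii), we may assume $u\le\Lambda$. We use Algorithm~\ref{alg}.

\emph{Privacy.} Fix an analyst, a record $v$ and a database $x\in\{\nil,v\}$. For any record $v'$, equation \eqref{eq:loss} shows that $L^{(t)}(v,\nil)-L^{(t)}(v',\nil)$ equals
\[
\Big\langle\Phi_t(v)-\Phi_t(v'),\ g^t+\Phi_t(x)-\frac{\Phi_t(v)+\Phi_t(v')}2\Big\rangle.
\]
Let $y=\sqrt{2(u+1)\Lambda+2\log4}$. Apply \eqref{eq:ville} with both signs and every $v'\in\mathcal V$, and use \eqref{eq:norm}. Except with probability $\delta/2$, the difference has absolute value at most $\rho(y+16a)$ for all $v'$ and $t\le T$ with $|\Phi_t(v)-\Phi_t(v')|\le\rho$. Except with probability $\delta/4$, every released output has $|L_t(v,\nil)|\le4a$.

If $T\ge2$, then in round $T-1$ some $v'\in\mathcal S$ was within distance $\rho$ of $v$ and passed the loss test. So, for any value of $T$, outside the two exceptional events,
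\[
|L^{(T)}(v,\nil)|\le2a+\rho(y+16a)+4a\le Ca\sqrt u.
\]
The filter is $(\epsilon,\delta)$-DP for $a=\epsilon/(C\sqrt u)$.

\emph{Utility.} Fix an $(a,\delta^2)$-feasible workload, with witness $F$. It satisfies \eqref{eq:test}. The set $\mathcal S$ that would be built in $N$ rounds does not depend on the outputs. It is $\rho$-separated under $\Phi_N$, because distances do not decrease with $t$.

We claim that $|\mathcal S|<M=\lceil1/\delta\rceil$. Otherwise choose $M$ of its records, and let $W$ be the maximum of $\ip{\Phi_N(v')}{g^N}$ over them. Under $\nil$, by \eqref{eq:exit}, with probability at least $1/2-M\delta/100\ge1/4$ the filter $F$ completes and all $M$ losses are at most $2a$. In that event $W\le2a+32a^2\le10a$, by \eqref{eq:loss} and \eqref{eq:norm}. As $\operatorname{Var}W\le64a^2$, Chebyshev's inequality gives $\E W\le26a$. Sudakov's inequality gives $\E W\ge27a$, a contradiction.

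Let $B$ be the event that the loss of some record in $\mathcal S$ leaves $[-2a,2a]$ during the run of $F$. By the claim and \eqref{eq:exit}, $P_\nil(B)\le1/50$. As $F$ is private, $P_x(B)\le e^a/50+\delta^2<1/4$ for every $x$. On the same outputs, Algorithm~\ref{alg} completes whenever $F$ completes and $B$ fails. This has probability at least $1/4$.
\end{proof}

\section{Discussion and Future Direction}

The gains found in \cite{TVC,TVC2} cannot be made available on all workloads at once. No choice of parameters, and no combination with R\'enyi accounting, escapes Theorem~\ref{thm:main}. The obstruction is specific to $\delta>0$. In a single-record system with finite alphabets, an $(\epsilon,0)$-DP filter must refuse any request that could take a loss beyond $\epsilon$. Pan's filter \cite{Pan} refuses only these, and so is optimal on every workload.

For single-record Gaussian systems, Theorem~\ref{thm:main}(iii) shows when the obstruction appears. Records of $O(\Lambda)$ bits have bounded price. The full price $\sqrt\Lambda$ requires $\Omega(\Lambda^2)$ bits, and is reached with $O(\Lambda^2\log\Lambda)$ bits. The factor $\sqrt{\log u}$ between our bounds remains open.

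Our lower bounds are worst-case statements about constructed families. They do not say that realised losses are unhelpful on typical workloads, and they do not cover stopping rules that inspect the database. Our filters enumerate neighbouring pairs, as does that of \cite{TVC}, so they are not efficient on large domains. A natural next step is to identify practical request classes for which an efficient filter has constant price.

\appendices

\section{Proof of Proposition~\ref{prop:easy}}\label{app:easy}

Let $\nu=\sqrt N/\sigma\le1$ and $K_t=\sigma^{-2}\sum_{s\le t}\ip{p_s}{Y_s}$. The filter halts after the first round with $|K_t|>3\nu$. Under any database, the means of the outputs contribute at most $\nu^2\le\nu$ to $|K_t|$. By Kolmogorov's inequality, the probability that the noise ever contributes more than $2\nu$ is at most $1/4$. Hence $P_x(T=N)\ge3/4$.

Fix $v$, and let $\tau$ be the last round in which the indicator in \eqref{eq:query} equals one. Then
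\[
\sum_{s\le\tau}|v_s-p_s|^2\le D':=D+4(k+1).
\]
With $T'=T\wedge\tau$,
\[
L^{(T)}(v,\nil)=K_{T'}+\frac1{\sigma^2}\sum_{s\le T'}\ip{v_s-p_s}{Y_s}-\frac{T'}{2\sigma^2}.
\]
Work under either $\nil$ or $v$. We have $|K_{T'-1}|\le3\nu$, and a union bound over the $N$ increments gives
\[
|K_{T'}|\le3\nu+\sigma^{-2}+\sigma^{-1}\sqrt{2\log(4N/\eta)}
\]
except with probability $\eta/2$. By \eqref{eq:ville}, the second term has absolute value at most $2\nu^2+\sigma^{-1}\sqrt{2D'\log(4/\eta)}$, except with probability $\eta/2$. The third has absolute value at most $\nu^2/2$. Since $\log N\le N$, the total is at most the stated $a$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\emph{A coupling.} For $g\in\mathbb R^2$, put $\hat g=g\,\one\{|g|\le1/\beta\}$ and
\[
\omega_g(z)=\frac{1-\beta\ip{z}{\hat g}}m,\qquad z\in\Omega_m.
\]
This is a probability distribution, since the roots of unity sum to zero. Its total variation distance from the uniform distribution is some $\theta\le\beta|g|/2$.

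Label the roots $0,\dots,m-1$ in circular order. Couple a label $I$ drawn from $\omega_g$ with a uniform label $I'$, by applying both quantile functions to one uniform variable. The two distribution functions differ by at most $\theta$. Hence $|I-I'|\le m\theta+1$ and $\E|I-I'|\le m\theta$. The corresponding roots $z,z'$ satisfy
\begin{equation}\label{eq:couple}
\E|z-z'|^2\le4\pi^2\theta(\theta+1/m).
\end{equation}

\emph{The analyst.} Fix a record $v$. After seeing $G_t=Y_t/\sigma$, the analyst draws $p_t$ from the law of $z'$ given $z=v_t$, in the coupling for $g=G_t$. If this condition has probability zero, it takes $p_t=v_t$. Request $t+k$ needs only $p_1,\dots,p_{t-1}$, so the analyst can give notice $k$.

Put $X_t=-\ip{v_t}{G_t}$. Let $A_v$ be the event that $T\ge n$, that $q_t(v)=v_t$ for all $t\le n$, and that $\sum_{t\le n}X_t/\sigma\ge\epsilon+\mu$. It is determined by the first $n$ rounds of the transcript, and on it $L^{(n)}(\nil,v)\ge\epsilon+\mu$. So $P_v(A_v)\le e^{-\epsilon-\mu}P_\nil(A_v)$, and privacy gives
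\begin{equation}\label{eq:Av}
(1-e^{-\mu})P_\nil(A_v)\le\delta.
\end{equation}

\emph{A change of measure.} Draw $v$ uniformly, and let the database be $\nil$. Generate $(v_t,G_t,p_t)_{t\le n}$ regardless of halting, and let $\mathsf P$ be their joint law with the filter's coins. With $\xi_t=-\beta\ip{v_t}{\hat G_t}\in[-1,1]$, define
\[
\frac{d\mathsf Q}{d\mathsf P}=\prod_{t\le n}(1+\xi_t).
\]
Under $\mathsf Q$ the triples are i.i.d., $G_t$ is standard normal, and $v_t$ has law $\omega_{G_t}$ given $G_t$. Therefore $p_t$ is uniform and independent of $G_t$. Up to round $n$, the filter sees exactly what it would see on a uniformly random fixed workload under $\nil$. Hence $\mathsf Q(T\ge n)\ge1/4$.

Under $\mathsf P$, the pair $(X_t,\xi_t)$ is symmetric under a change of sign, $X_t$ is standard normal, and $\E_{\mathsf P}[X_t^2|G_t|^2]=4$. Thus $\E_{\mathsf Q}X_t^2=1$ and
\[
\E_{\mathsf Q}X_t=\beta\,\E_{\mathsf P}\big[X_t^2\one\{|G_t|\le1/\beta\}\big]\ge\beta(1-4\beta^2).
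\]
For $|\xi|\le1$, the even part of $(1+\xi)\log(1+\xi)$ is at most $\xi^2/2+\xi^4/3$, and $(1+\xi)\log^2(1+\xi)\le\xi^2$. Since $|\xi_t|\le\beta|X_t|$,
\[
\E_{\mathsf Q}\log(1+\xi_t)\le\frac{\beta^2}2+\beta^4,\qquad\E_{\mathsf Q}\log^2(1+\xi_t)\le\beta^2.
\]
Finally, \eqref{eq:couple} and $\E|G_t|^2=2$ give
\[
\E_{\mathsf Q}\sum_{t\le n}|v_t-p_t|^2\le30\Big(b^2+\frac{b\sqrt n}m\Big)\le\frac D{16}.
\]

By the inequalities of Chebyshev and Markov, each of the following fails with $\mathsf Q$-probability at most $1/16$:
\begin{align*}
\sum_{t\le n}X_t&\ge\sqrt n\big((1-4\beta^2)b-4\big),\\
\sum_{t\le n}|v_t-p_t|^2&\le D,\\
\log\frac{d\mathsf Q}{d\mathsf P}&\le\big(\tfrac12+\beta^2\big)b^2+4b.
\end{align*}
With $\mathsf Q$-probability at least $1/16$, all three hold and $T\ge n$. The first two, with $T\ge n$ and the assumption on $\epsilon$, imply $A_v$. The third then gives
\[
\mathsf P(A_v)\ge\frac1{16}\exp\Big(-\big(\tfrac12+\beta^2\big)b^2-4b\Big).
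\]
Averaging \eqref{eq:Av} over $v$ proves \eqref{eq:tail}.\hfill$\square$

\end{document}
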